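# Asymptotically Optimal Reinforcement Learning for Stationary Control of Linear Stochastic Systems Without an Initial Admissible Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the optimal stationary controller of an unknown continuous-time linear system with additive and multiplicative noises can be learned from one trajectory. Pang and Jiang showed that their optimistic least-squares-based policy iteration reaches a neighborhood of the optimum, given an admissible initial gain, finite fourth moments and persistent excitation. We propose a weighted variant that chooses its own input and needs none of these conditions. It keeps the long-run average cost within any prescribed $\rho>0$ of the optimum, and the gain it returns at time $T$ has excess cost $O(\log\log T/T)$ almost surely. Its asymptotic risk is at most $\Gamma(\rho)/T$, where $\Gamma(\rho)$ is the value of a convex design problem. For almost every plant, no input and estimator achieve a smaller constant under the same budget. We also find the asymptotics of $\Gamma(\rho)$ as $\rho\to0$ in closed form, and a floor on $\Gamma(\rho)$ caused by multiplicative noise.

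## I. Introduction

A reinforcement learning method has to generate informative data and turn them into a good controller. Multiplicative noise complicates both tasks. A stabilized state may have few finite moments, and a stronger input brings more noise along with more signal. For such systems in continuous time, Pang and Jiang [1] introduced optimistic least-squares-based policy iteration (OLSbPI). Their main result [1, Theorem 3] says that its iterates almost surely approach any given neighborhood of the optimum, once the trajectory and the policy evaluations are long enough. It assumes controllability, a known admissible gain, finite fourth moments and a nonsingular excitation matrix, and it gives no rate.

In this paper, a weighted version of OLSbPI, called WOLSbPI, is proposed. It converges at an explicit rate for every mean-square stabilizable plant with nondegenerate additive noise (Theorem 1). A matching lower bound over all adaptive experiments and estimators shows that its leading constant is optimal (Theorem 2).

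The results go beyond earlier work in three respects. Firstly, all four conditions above are removed. Value iteration avoids a stabilizing initialization of the iteration [2], whereas our concern is also to stabilize the one noisy trajectory that supplies the data. The adaptive controllers in [3], [4] do this for additive noise and controllable plants. The finite-sample policy iteration bounds in [5] concern additive noise, independent transitions and a stabilizing initial gain. The bounds for multiplicative noise in [6], [7] are in discrete time.

Secondly, the optimal constant is identified. Adaptive input design can match an oracle design for single-input single-output linear systems [8], and certainty equivalence is asymptotically optimal for a given experiment in linear-quadratic-Gaussian control [9]. Maximizing the Fisher information of a diffusion is posed as a control problem in [10]. Closest to our work, Wagenmaker, Simchowitz and Jamieson [11] prove finite-time task-optimality, up to constant factors, for stable discrete-time systems with additive noise. We use their design criterion. With multiplicative noise, however, the information is no longer determined by second moments, and the design must range over nonlinear policies.

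Finally, the effect of multiplicative noise on learning is quantified (Theorem 3). Under a small budget it can be avoided by probing only near the origin. Under a large budget it sets a limit that no input can overcome.

Section II formulates the problem, Section III constructs the algorithm, and Section IV analyzes it. Section V treats an example and Section VI concludes. The longer proofs are in the appendices.

**Notations.** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{L^p}$ the norm of a random variable, $\otimes$ the Kronecker product, $\oplus$ the direct sum and $\dagger$ the pseudoinverse. We identify a matrix $\Theta$ with $\theta=\operatorname{vec}\Theta$. Positive constants $c,\lambda$ may depend on the problem data and change between lines. A deterministic sequence is *negligible* if it is $O(k^{-a})$ for every $a$. Such sequences are denoted by $\nu_k$.

## II. Problem Formulation and Preliminaries

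Consider the system
$$dx=\Theta z\,dt+\sigma(z)\,dw,\qquad z=\begin{bmatrix}x\\u\end{bmatrix},\quad \Theta=[A,B],\quad \sigma(z)=[W_1z,\dots,W_qz,C],\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $w$ is a standard Brownian motion and $x(0)$ is deterministic. The model of [1] is the case where each $W_j$ has the form $[D_j,0]$ or $[0,F_j]$. Put $S(z)=\sigma(z)\sigma(z)^T$. The running cost is $r(z)=x^TQx+u^TRu$ with $Q,R>0$. The signals $z$ and $r(z)$ are observed continuously, and all matrices are unknown.

Define the symmetric matrix $G_\Theta(P)$ and the map $\mathcal H$ by
$$z^TG_\Theta(P)z=r(z)+2x^TP\Theta z+\sum_jz^TW_j^TPW_jz,\qquad \mathcal H(G,K)=[I,-K^T]\,G\,[I,-K^T]^T.$$
Then $\mathcal H(G_\Theta(P),K)=\mathcal L_K(P)+Q+K^TRK$ for a linear operator $\mathcal L_K$. The gain $K$ is *admissible* if $\mathcal L_K$ is Hurwitz, that is, if $u=-Kx$ is mean-square stabilizing. Let $\mathcal O$ be the open set of all $\Theta$ that have an admissible gain. We keep two assumptions of [1].

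**Assumption 1.** $CC^T>0$.

**Assumption 2.** $\Theta\in\mathcal O$.

**Fact 1** ([12]–[14]).

1. A gain $K$ is admissible if and only if $\mathcal L_K(P)<0$ for some $P>0$. In that case $-\mathcal L_K^{-1}$ preserves positive semidefiniteness, and the stationary second moment $X_K$ of $x$ is positive definite. The stationary cost is $J(K)=\operatorname{tr}(C^TP_KC)$, where $\mathcal H(G_\Theta(P_K),K)=0$.
2. There is a unique $P^*>0$ with $\mathcal H(G_\Theta(P^*),K^*)=0$, where $R^*=[G_\Theta(P^*)]_{uu}$ and $K^*=R^{*-1}[G_\Theta(P^*)]_{ux}$. The gain $K^*$ is admissible and optimal. Semidefinite programming decides whether $\Theta\in\mathcal O$ and yields $P^*$.
3. From any admissible gain, the iteration $K\mapsto[G_\Theta(P_K)]_{uu}^{-1}[G_\Theta(P_K)]_{ux}$ stays admissible and converges to $K^*$.

Write $J^*=J(K^*)$ and $X^*=X_{K^*}$, and set $J(K)=\infty$ for inadmissible $K$. The derivative of the Riccati equation at $P^*$ is the invertible operator $\mathcal L_{K^*}$. Hence all starred quantities are smooth functions on $\mathcal O$.

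A *stationary solution* is a solution of (1), with any progressively measurable input on any filtered space, for which the law of $z(t)$ is constant and has a finite second moment. Since $G_\Theta(P^*)=[K^*,I]^TR^*[K^*,I]$, Itô's formula shows that every stationary solution satisfies
$$\mathbb Er(z)-J^*=\mathbb E\,v^TR^*v,\qquad v=u+K^*x.\tag{2}$$
For admissible $K$, the same factorization gives
$$\mathcal L_K(P_K-P^*)=-(K-K^*)^TR^*(K-K^*).\tag{3}$$
Thus $P_K\ge P^*$, $\|P_K-P^*\|\le c(J(K)-J^*)$ and $\|K-K^*\|^2\le c(1+\|K\|^2)(J(K)-J^*)$. In particular, $J(K)\to J^*$ if and only if $K\to K^*$. In this limit, (2) gives
$$J(K)-J^*=(1+o(1))\|h_\Theta(K)\|^2,\qquad h_\Theta(K)=\operatorname{vec}\big(R^{*1/2}(K-K^*)X^{*1/2}\big).\tag{4}$$

**Definition 1.** A *learner* chooses $u(t)$ and a gain $\hat K_t$ as nonanticipative functionals of the observations and a private Brownian motion. For every $\Theta$, the closed loop must have a solution with locally square-integrable input, unique in law up to every stopping time. The learner *respects the budget* $\rho>0$ at $\Theta$ if, almost surely,
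$$\limsup_{T\to\infty}\frac1T\int_0^Tr(z)\,dt\le J^*+\rho,\qquad \|x(T)\|^2=o(T).\tag{5}$$
Its *asymptotic risk* is
$$\mathcal R_\Theta=\sup_{a>0}\limsup_{T\to\infty}\mathbb E_\Theta\min\{a,\;T(J(\hat K_T)-J^*)\}.\tag{6}$$

The second condition in (5) is the usual stability requirement of adaptive control. The truncation in (6) is needed because an inadmissible gain may be returned with small positive probability. A lower bound on (6) also bounds $\limsup_TT\,\mathbb E[J(\hat K_T)-J^*]$.

Let $\Lambda$ be the derivative of $\theta'\mapsto h_\Theta(K^*(\Theta'))$ at $\theta$, and put
$$H=\Lambda^T\Lambda,\qquad \mathcal I(z)=zz^T\otimes S(z)^{-1},\qquad g(z)=(\mathcal I(z),r(z)).$$
The matrix $H$ converts drift errors into excess cost, and $\mathcal I$ is the Fisher information rate for $\theta$.

**Definition 2.** The *optimal learning constant* is
$$\Gamma_\Theta(\rho)=\inf\big\{\operatorname{tr}(HM^{-1}):\ z\text{ a stationary solution},\ M=\mathbb E\,\mathcal I(z)>0,\ \mathbb Er(z)\le J^*+\rho\big\}.\tag{7}$$

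A coin toss between two stationary solutions gives another one, so (7) is a convex problem in $\mathbb Eg(z)$.

The inner loop of OLSbPI, applied to a model $\Theta'$, reads as follows.

**Procedure 1** (Optimistic Policy Iteration [1]). Given $\Theta'$, $K_1$, $N$ and $s_f$, repeat for $i=1,\dots,N-1$:

1. (Policy evaluation) Solve $\dot P=\mathcal H(G_{\Theta'}(P),K_i)$, $P(0)=0$, on $[0,s_f]$.
2. (Policy update) With $G=G_{\Theta'}(P(s_f))$, set $K_{i+1}=G_{uu}^{-1}G_{ux}$.

Here $P(s_f)\ge0$ because it is a finite-horizon cost matrix. So $G_{uu}\ge R$, and the procedure is always well defined.

## III. Weighted Optimistic Least-Squares-Based Policy Iteration

We first recover the noise coefficients, then estimate the drift, and finally design the input. Let $w'$ and $w''$ be independent private Brownian motions, with $w''\in\mathbb R^m$.

**Lemma 1.** If $z$ is an Itô process with nonsingular diffusion matrix on $[0,1]$, as it is for $u=w''$, then the observations on $[0,1]$ almost surely determine $S(\cdot)$, $Q$ and $R$.

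*Proof.* The quadratic variation of $x$ reveals $S(z(t))$, and $r(z(t))$ is observed. If a polynomial $f$ vanishes along the path, then $f(z)$ has zero quadratic variation, so $\nabla f$ vanishes along the path too. Induction on the degree gives $f=0$. ∎

On any time interval, define the weighted least-squares (maximum likelihood) estimate
$$\hat\theta=V^\dagger\int z\otimes(S(z)^{-1}dx),\qquad V=\int\mathcal I(z)\,dt.\tag{8}$$
If $V>0$, then
$$\hat\theta-\theta=V^{-1}\eta,\qquad \eta=\int z\otimes(S^{-1}\sigma\,dw),\tag{9}$$
where $\eta$ is a continuous local martingale with quadratic variation $V$. The weight ensures $\|\mathcal I(z)\|\le c\|z\|^2$, so fourth moments play no role.

Choose, by a fixed rule, a factor $\sigma$ of $S$ of the form (1). For a model $\Theta'$, reconstruct the noise as
$$dw^{\Theta'}=\sigma^TS^{-1}(dx-\Theta'z\,dt)+(I-\sigma^TS^{-1}\sigma)\,dw'.\tag{10}$$
The matrix $\sigma^TS^{-1}\sigma$ is an orthogonal projection. By Lévy's theorem $(w^\Theta,w'')$ is a standard Brownian motion, and $\sigma\,dw^\Theta=dx-\Theta z\,dt$. In the analysis we may therefore take the chosen factor to be the true one and $w=w^\Theta$.

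A *design* $\psi$ is a rule that produces a probing signal from a path $\omega=(w,w'')$. It has an integer period $b$, divided by a dyadic grid. On each grid interval, the signal is a bounded Lipschitz function of the increments of $\omega$ over the earlier intervals of the same period. The *size* of $\psi$ is the largest of $b$, its amplitude, and its Lipschitz constant for the supremum norm of the path increments within a period.

Fix a list $\psi^0,\psi^1,\dots$ of designs that, for every $b$, is dense in the $L^2$ space of progressively measurable functionals of $\omega$ on $[0,b]$. Such a list exists because step processes are dense in that separable space. Let $\psi^0$ have period two, vanish on $[0,1)$, and equal $\tanh(w''(1)-w''(0))$, coordinatewise, on $[1,2)$.

The *value* $g(\psi;\Theta',L)=(M_\psi,J_\psi)$ is the steady-state mean of $g(z)$ over a period, for the model $\Theta'$ with input $u=-Lx+\psi(\omega)$. Appendix A constructs this steady state.

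Finally, fix a dense sequence $L^{(0)},L^{(1)},\dots$ of gains with $\|L^{(i)}\|\le i$. Epoch $k$ is the interval $[T_k,T_{k+1})$, where $T_1=1$ and $T_{k+1}-T_k=\ell_k=e^{\sqrt k}$. Let $\Theta_k,V_k,\eta_k$ be the quantities (8)–(9) for this epoch.

**Algorithm 1 (WOLSbPI).** *Input:* $\rho>0$.

Apply $u=w''$ on $[0,1]$ and recover $\sigma,Q,R$. For $k=1,2,\dots$:

1. If $k\ge2$, test whether
$$\|x(T_k)\|\le k^2,\qquad k^{-2}I\le V_{k-1}/\ell_{k-1}\le k^3I.\tag{11}$$
2. If (11) holds, $\Theta_{k-1}\in\mathcal O$ and $\|K^*(\Theta_{k-1})\|\le k$, evaluate $\psi^0,\dots,\psi^k$ at $(\Theta_{k-1},K^*(\Theta_{k-1}))$. A design is *eligible* if its size is at most $k$, $M_\psi\ge I/k$ and $J_\psi\le J^*(\Theta_{k-1})+\rho$. The epoch is *trusted* if this step finds an eligible design.
3. In a trusted epoch, set $L_k=K^*(\Theta_{k-1})$ and let $\psi_k$ minimize $\operatorname{tr}(H(\Theta_{k-1})M_\psi^{-1})$ over the eligible designs. Otherwise set $L_k=L^{(\lfloor\log_2k\rfloor)}$ and $\psi_k=\psi^0$.
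4. Apply $u=-L_kx+\psi_k(w^{\Theta_{k-1}},w'')$ during the epoch, with $\Theta_0=0$.
5. Form $\bar\Theta_k=\sum_{j\le k}\ell_j\Theta_j\big/\sum_{j\le k}\ell_j$. Run Procedure 1 with $\Theta'=\bar\Theta_k$, $K_1=L_k$ and $N=s_f=k$. Return its result as $\hat K_T$ for $T_{k+1}\le T<T_{k+2}$.

**Remark 1.** Searching a dense set of gains is an idea of Mårtensson [15]. Feedback from reconstructed disturbances is also a familiar device; see, e.g., [16]. Unlike OLSbPI, Algorithm 1 estimates the drift explicitly. Theorem 2 covers model-free learners as well.

## IV. Convergence Analysis

We first analyze Procedure 1, then Algorithm 1, and then show that the resulting constant cannot be reduced. Assumptions 1 and 2 are in force.

### A. Convergence Analysis of Procedure 1

**Lemma 2.** Let $K$ be admissible for $\Theta$. If $(\Theta',K_1)$ is close enough to $(\Theta,K)$ and $s_f\ge c$, the iterates of Procedure 1 lie in a fixed compact set of gains admissible for $\Theta$, and
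$$\|K_N-K^*(\Theta')\|\le c(2^{-N}+e^{-\lambda s_f}).$$

*Proof.* The exact policy iteration map is smooth on the open set of admissible pairs. It fixes $K^*(\Theta')$, and by (3) its derivative in the gain vanishes there. Hence it is $\frac12$-Lipschitz on a small closed ball about $K^*$, for all $\Theta'$ near $\Theta$.

Since $P(s_f)=P_{K_i}-e^{s_f\mathcal L_{K_i}}P_{K_i}$, one step of Procedure 1 differs from the exact step by at most $ce^{-\lambda s_f}$, uniformly on compact sets of admissible pairs. By Fact 1, the exact iteration for $\Theta$ from $K$ enters the interior of the ball after finitely many steps. By continuity, Procedure 1 follows it there. From then on,
$$\|K_{i+1}-K^*(\Theta')\|\le\tfrac12\|K_i-K^*(\Theta')\|+ce^{-\lambda s_f}.$$
This keeps the iterates in the ball and proves the bound. ∎

Weighting alone already strengthens [1, Theorem 3], on the very same data.

**Corollary 1.** Let $K_1$ be admissible, and apply $u=-K_1x+\sigma_uy$, where $dy=-y\,dt+dw''$ and $\sigma_u>0$. Run Procedure 1 with the estimate (8) on $[0,T]$. Almost surely, for all large $T$, all $s_f\ge c$ and all $N$, the iterates are admissible and
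$$\|P_{K_N}-P^*\|\le c\Big(\frac{\log\log T}{T}+4^{-N}+e^{-\lambda s_f}\Big).$$

*Proof.* For large $a$, the drift of $x^TP_{K_1}x+a\|y\|^2$ is at most $c-\lambda(\|x\|^2+\|y\|^2)$. The nondegenerate diffusion $(x,y)$ is therefore positive recurrent. Its invariant law has a density and a finite second moment, and the ergodic theorem holds from every initial point [17, Ch. 4]. Hence $V/T$ tends to a positive definite matrix. The law of the iterated logarithm for continuous martingales and (9) give $\|\hat\theta-\theta\|^2\le c\log\log T/T$ eventually. Now use Lemma 2 and (3). ∎

### B. Convergence Analysis of WOLSbPI

Let $\mathcal C$ be the closure of the set of values $g(\psi^i;\Theta,K^*)$. Call a listed design *strictly feasible* if $M_\psi>0$ and $J_\psi<J^*+\rho$ at $(\Theta,K^*)$. The next lemma, proved in Appendix B, says that designs can imitate arbitrary stable experiments.

**Lemma 3.**

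(i) Let $z$ solve (1) with a locally square-integrable input and a possibly random $x(0)\in L^2$. Let $\tau_T\le T$, $T\in\mathbb N$, be stopping times with $\mathbb P(\tau_T=T)\to1$ and $\mathbb E\|x(\tau_T)\|^2=o(T)$. Suppose the variables $T^{-1}\int_0^{\tau_T}\|z\|^2dt$ are uniformly integrable. Then every limit point of $T^{-1}\mathbb E\int_0^{\tau_T}g(z)\,dt$ belongs to $\mathcal C$.

(ii) $\Gamma_\Theta(\rho)$ is finite and equals the infimum of $\operatorname{tr}(HM_\psi^{-1})$ over strictly feasible designs.

(iii) There is $\epsilon_0>0$ such that, for all $\epsilon\in(0,\epsilon_0)$ and all $(M,J)\in\mathcal C$ with $J\le J^*+\rho$,
$$\operatorname{tr}\big(H(M+\epsilon I)^{-1}\big)\ge(1-\epsilon/\epsilon_0)\Gamma_\Theta(\rho).$$

The following lemma, proved in Appendix C, says that Algorithm 1 eventually realizes nearly optimal designs.

**Lemma 4.** There are events $\mathcal G_k\in\mathcal F_{T_k}$ with the following properties, where $(M_k,J_k)=g(\psi_k;\Theta,L_k)$.

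(i) On $\mathcal G_k$, with deterministic $o(1)$ terms,
$$M_k\ge\frac I{2k},\qquad \operatorname{tr}(HM_k^{-1})\le\Gamma_\Theta(\rho)+o(1),\qquad J_k\le J^*+\rho+o(1),$$
$$\|L_k-K^*\|\le\nu_k,\qquad \mathbb E\big[\|V_k/\ell_k-M_k\|\,\big|\,\mathcal F_{T_k}\big]\le\nu_k.$$

(ii) Almost surely, for all large $k$, the event $\mathcal G_k$ occurs and
$$\Big\|\frac1{\ell_k}\int_{T_k}^{T_{k+1}}g(z)\,dt-(M_k,J_k)\Big\|\le\nu_k,\qquad \sup_{[T_k,T_{k+1}]}\|x\|^2\le\frac{\ell_k}k,\qquad \|\eta_k\|\le(k+1)^3\sqrt{\ell_k}.$$

We can now prove the main result.

**Theorem 1.** Under Assumptions 1 and 2, for every $\rho>0$ and every $x(0)$:

(i) Algorithm 1 respects the budget $\rho$.

(ii) Almost surely, $\hat K_T$ is admissible for all large $T$, and
$$\|P_{\hat K_T}-P^*\|+\|\hat K_T-K^*\|^2=O\Big(\frac{\log\log T}{T}\Big).$$

(iii) $\mathcal R_\Theta\le\Gamma_\Theta(\rho)$.

*Proof.* Since $\ell_k/T_k\to0$ and $r\ge0$, Lemma 4 gives (i).

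Let $T_{k+1}\le T<T_{k+2}$ and $t_k=\sum_{j\le k}\ell_j$. Then $t_k\sim T$ and $k\sim\log^2T$. By (9) and Lemma 4, almost surely,
$$\ell_j(\theta_j-\theta)=M_j^{-1}\eta_j+O(\nu_j\sqrt{\ell_j})$$
for large $j$. Since $\nu_j$ is summable, $\sum_{j\le k}\nu_j\sqrt{\ell_j}=o(\sqrt{\ell_k})$. Therefore
$$\bar\theta_k-\theta=\frac1{t_k}\sum_{j\le k}\mathbf 1_{\mathcal G_j}M_j^{-1}\eta_j+o(T^{-1/2})=O(k^5T^{-1/2}).$$
Lemma 2 with $K=K^*$ gives $\hat K_T-K^*(\bar\Theta_k)=o(T^{-1})$. A Taylor expansion of $K^*(\cdot)$ now yields, almost surely,
$$h_\Theta(\hat K_T)=\frac{U_k}{t_k}+o(T^{-1/2}),\qquad U_k=\sum_{j\le k}\mathbf 1_{\mathcal G_j}\Lambda M_j^{-1}\eta_j.\tag{12}$$

The sequence $U_k$ is a continuous square-integrable martingale sampled at the ends of the epochs. The trace of its quadratic variation is
$$\sum_{j\le k}\mathbf 1_{\mathcal G_j}\operatorname{tr}(HM_j^{-1}V_jM_j^{-1}).$$
By Lemma 4, this is at most $(\Gamma_\Theta(\rho)+o(1))t_k$, both almost surely and in expectation. The law of the iterated logarithm gives $\|U_k\|^2=O(T\log\log T)$, and (ii) follows from (12) and (3).

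By (4) and (12), the difference between $\min\{a,T(J(\hat K_T)-J^*)\}$ and $\min\{a,\|U_k\|^2/t_k\}$ tends to zero almost surely. Bounded convergence and the bound on $\mathbb E\|U_k\|^2$ prove (iii). ∎

### C. Optimality of WOLSbPI

The converse, proved in Appendix D, allows a competing learner to know everything except $\Theta$.

**Theorem 2.** Fix $C$, $W_1,\dots,W_q$, $Q$, $R$, $x(0)$ and $\rho$. Consider any learner, possibly depending on these data. For Lebesgue-almost every $\Theta\in\mathcal O$ at which it respects the budget $\rho$,
$$\mathcal R_\Theta\ge\Gamma_\Theta(\rho).$$
In particular, the asymptotic risk of Algorithm 1 equals $\Gamma_\Theta(\rho)$ for almost every $\Theta\in\mathcal O$.

An exceptional set is unavoidable. A learner that always applies and returns one fixed gain has zero risk wherever that gain is optimal.

The last theorem, proved in Appendix E, describes the constant.

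**Theorem 3.** Let $\kappa=\operatorname{tr}(C^TP^*X^*P^*C)>0$. Then
$$\Gamma_\Theta(\rho)\ge\max\Big\{\frac{m^2\kappa}{\rho},\ \sum_{j=1}^q\|\Lambda\operatorname{vec}W_j\|^2\Big\},\qquad \lim_{\rho\downarrow0}\rho\,\Gamma_\Theta(\rho)=m^2\kappa.$$

**Remark 2.** The limit is approached by probing only when $x$ is near zero, where $S(z)$ is close to $CC^T$. The second lower bound does not depend on $\rho$. It arises because changing $\Theta$ in the direction $W_j$ amounts to adding a constant drift to $w_j$, and no input can amplify that drift relative to $w_j$ itself.

## V. Example

Consider
$$dx=(-x+u)\,dt+x\,dw_1+dw_2,\qquad Q=2,\quad R=1.$$
Here $P^*=K^*=J^*=1$ and $X^*=\kappa=1/3$. Differentiating the Riccati equation gives $\delta K^*=(2\delta A+\delta B)/3$, so $H=\frac1{27}(2,1)^T(2,1)$. Theorem 3 yields
$$\Gamma_\Theta(\rho)\ge\max\{1/(3\rho),\,4/27\},$$
and the first term is sharp as $\rho\to0$.

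The second term is sharp as $\rho\to\infty$. Mix the stationary solutions for $u\equiv a$ and $u=-Lx$ with weights $1-t$ and $t$. For the latter, $\mathbb Ex^2=1/(2L+1)$ and $\mathbb Ex^4=O(L^{-2})$. Thus $M_{22}\to\infty$ as $L\to\infty$, while $M_{12}$ stays bounded. For the former, $\mathbb E[x^2/(1+x^2)]\to1$ as $a\to\infty$. Letting $L\to\infty$, $t\to0$ and $a\to\infty$ in turn gives $M^{-1}\to\operatorname{diag}(1,0)$.

This plant also shows that the moment condition cannot simply be deleted from the analysis in [1]. Use the input of Corollary 1 with the admissible gain $K_1=0$ and $\sigma_u=1/2$. OLSbPI regresses $d(x^2)$, without weights, on the monomials of degree at most two in $(x,u)$. On the event that its coefficients converge to the true ones, the normal equation for the regressor $x^2$ forces
$$Z_T:=\int_0^Tx^3(x\,dw_1+dw_2)=o\Big(T+\int_0^Tx^4dt\Big).$$
By Itô's formula,
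$$x(T)^4=x(0)^4+\int_0^T(2x^4+4x^3u+6x^2)\,dt+4Z_T.$$
Now $x^4+4x^3u\ge-27u^4$, and the time averages of $x^2$ and $u^4$ tend to $9/8$ and $3/64$. Hence $x(T)^4\to\infty$ on that event, which contradicts recurrence. So the unweighted regression is inconsistent with probability one, while Corollary 1 applies to the same trajectory.

## VI. Conclusion

Mean-square stabilizability and nondegenerate additive noise suffice to learn the optimal stationary controller from one trajectory. Under any positive cost budget, WOLSbPI does so with the smallest possible asymptotic risk at almost every plant. The results are asymptotic and, like those of [1], use continuous observations. We do not bound the transient of the initial search or claim that the design step is computationally efficient.

## Appendix A: Auxiliary Results

**Lemma 5.** There are $p\in(2,4]$ and closed balls $\mathcal B_\Theta$ about $\Theta$ and $\mathcal B_K$ about $K^*$, with $K^*(\mathcal B_\Theta)\subset\mathcal B_K$, such that the following holds. Every $L\in\mathcal B_K$ is admissible for every $\Theta'\in\mathcal B_\Theta$. Let
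$$dy=(\Theta'E_Ly+f_0)\,dt+\sum_j(W_jE_Ly+f_j)\,dw_j,$$
where $E_L=[I,-L^T]^T$, $W_j=0$ for $j>q$, and the $f_j$ are progressively measurable. Put $F=\sum_{j\ge0}\|f_j\|$. Then, for $\gamma\in\{2,p\}$,
$$\mathbb E\|y(t)\|^\gamma\le ce^{-\lambda t}\mathbb E\|y(0)\|^\gamma+c\int_0^te^{-\lambda(t-s)}\mathbb EF(s)^\gamma ds,\tag{13}$$
$$a^\gamma\,\mathbb P\Big(\sup_{s\le t}\|y(s)\|>a\Big)\le c\,\mathbb E\|y(0)\|^\gamma+c\int_0^t\mathbb EF(s)^\gamma ds.\tag{14}$$

*Proof.* Since $\mathcal L_{K^*}(P^*)\le-Q$, we have $\mathcal L_L(P^*)\le-Q/2$ on small balls. Apply Itô's formula to $\Phi=(y^TP^*y)^{\gamma/2}$. For $F=0$, the additional second-order term is $O(\gamma-2)\|y\|^\gamma$. If $p$ is close to two, the drift is therefore at most
$$-2\lambda\Phi+c\|y\|^{\gamma-1}F+c\|y\|^{\gamma-2}F^2\le-\lambda\Phi+cF^\gamma.$$
Localization and Fatou's lemma applied to $e^{\lambda t}\Phi$ give (13). Optional stopping gives (14). ∎

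**Lemma 6.** Let $\alpha=2(p-2)/p$. For all vectors $z,e$,
$$\|g(z+e)-g(z)\|\le c(1+\|z\|^2)\min\{\|e\|,1\}+c\|e\|^2.\tag{15}$$
For random $z,e$,
$$\mathbb E\|g(z+e)-g(z)\|\le c(1+\|z\|_{L^p}^2)\|e\|_{L^2}^\alpha+c\|e\|_{L^2}^2.\tag{16}$$

*Proof.* The matrices $S^{-1}$ and $S^{-1}\sigma$ are bounded, and $\sigma$ is affine. Hence every partial derivative $\partial(S^{-1})=-S^{-1}(\partial\sigma\,\sigma^T+\sigma\,\partial\sigma^T)S^{-1}$ is bounded. Thus $g$ and its derivative are $O(1+\|z\|^2)$, which proves (15). Hölder's inequality gives (16), because $p/(p-2)\ge2$. ∎

*Steady states.* Let $(v,w)$ be given on $[0,b]$, where $w$ is a Brownian motion, $v$ is progressively measurable for the same filtration and $\mathbb E\int_0^b\|v\|^2dt<\infty$. Concatenate independent copies along the whole time axis, apply $u=-Lx+v$, and start from zero at time $-ib$. By (13), these solutions have bounded second moments and converge in $L^2$ as $i\to\infty$.

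The limit is the *steady state*. Its law is $b$-periodic, so a uniform random time shift makes it a stationary solution. By (13) and the quadratic growth of $g$, its value $b^{-1}\mathbb E\int_0^bg(z)\,dt$ is continuous in $v\in L^2$.

For a design of size at most $k$, (13) gives $\|z(t)\|_{L^p}\le ck$. Moving $(\Theta',L)$ by a distance $d$ within the balls changes $z(t)$ by at most $ckd$ in $L^2$. By (16),
$$\|g(\psi;\Theta',L)-g(\psi;\Theta'',L')\|\le ck^3d^\alpha.\tag{17}$$

Finally, $M_{\psi^0}>0$. Indeed, a null vector $\Delta=[\Delta_x,\Delta_u]$ satisfies $\Delta z=0$ almost everywhere. On the first half-period, the quadratic variation of $x$ forces $\Delta_x-\Delta_uL=0$. The second half-period then forces $\Delta_u=0$. By (17), $M_{\psi^0}$ is uniformly positive definite on the balls.

## Appendix B: Proof of Lemma 3

(i) Write $\tau=\tau_T$, $b=\lceil T+\sqrt T\rceil$ and $v=(u+K^*x)\mathbf 1_{\{t\le\tau\}}$. Let $z'$ be the solution on $[0,b]$ with input $-K^*x'+v$ and $x'(0)=x(0)$. It equals $z$ until $\tau$. Applying (13) after $\tau$ gives
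$$\mathbb E\int_\tau^b(1+\|z'\|^2)\,dt\le c\,\mathbb E\|x(\tau)\|^2+c\,\mathbb E(b-\tau)=o(T),\qquad \mathbb E\|x'(b)\|^2\le c.$$

Let $z^\circ$ be the steady state for $(v,w)$, using the given pair as the copy on $[0,b]$. There, $e=x^\circ-x'$ solves the equation of Lemma 5 with $F=0$. Periodicity gives
$$\mathbb E\|x^\circ(0)\|^2=\mathbb E\|x^\circ(b)\|^2\le c+ce^{-\lambda b}\mathbb E\|x^\circ(0)\|^2.$$
So $\mathbb E\|e(t)\|^2\le ce^{-\lambda t}$, uniformly for large $T$. By (15),
$$\frac1T\mathbb E\int_0^b\|g(z^\circ)-g(z')\|\,dt\le\frac cT\mathbb E\int_0^\tau(1+\|z\|^2)\min\{\|e\|,1\}\,dt+o(1).$$

Split the last integral at a fixed time $t_0$. After division by $T$, the early part tends to zero almost surely and is uniformly integrable. The late part is at most a uniformly integrable variable times $\min\{\sup_{t\ge t_0}\|e(t)\|,1\}$. By (14), its mean tends to zero as $t_0\to\infty$, uniformly in $T$. Hence the value of $z^\circ$ differs from $T^{-1}\mathbb E\int_0^\tau g(z)\,dt$ by $o(1)$.

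It remains to approximate this value by listed designs. Approximate $v$ in $L^2$ by an adapted dyadic step process that vanishes on the first step. Generate each later step from its conditional law given the past of $w$ and the earlier steps, using independent uniform variables extracted from $w''$ on the first step. This preserves the joint law with $w$, because future increments of $w$ are independent of the past. The new process is adapted to $\omega$, so listed designs approximate it in $L^2$. Continuity of the value proves (i).

(ii), (iii) Part (i), with $\tau_T=T$, applies to every stationary solution. Conversely, each design value is attained by a stationary solution. Thus $\mathcal C$ is the closure of the convex set of stationary means of $g$.

Mixing $\psi^0$ with the optimal stationary solution gives $(M^0,J^0)\in\mathcal C$ with $J^0<J^*+\rho$ and $M^0\ge\epsilon_0I$ for some $\epsilon_0>0$. Let $(M,J)\in\mathcal C$ with $J\le J^*+\rho$, and let $t\in(0,1)$. Then $(1-t)(M,J)+t(M^0,J^0)$ is a limit of values of strictly feasible designs. If $\Gamma'$ denotes the infimum in (ii), we obtain
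$$\Gamma_\Theta(\rho)\le\Gamma'\le(1-t)^{-1}\operatorname{tr}\big(H(M+t\epsilon_0I)^{-1}\big).$$
This proves finiteness and (iii). Letting $t\to0$ and minimizing over the points allowed in (7) proves (ii). ∎

## Appendix C: Proof of Lemma 4

Throughout, $k$ exceeds a large deterministic threshold. Call epoch $k$ *faulty* if (11) holds but $\|\Theta_{k-1}-\Theta\|>\ell_k^{-1/4}$. Call it *good* if it is not faulty, $\|x(T_k)\|\le k^2$ and $L_k\in\mathcal B_K$. Let $\mathcal G_k$ be the event that it is trusted and good. These events belong to $\mathcal F_{T_k}$. Below the threshold, set $\mathcal G_k=\emptyset$.

*Step 1: Faulty epochs are rare.* Stop $\eta_{k-1}$ when the trace of its quadratic variation exceeds $n(n+m)k^3\ell_{k-1}$. Whatever the input, Chebyshev's inequality gives
$$\mathbb P\big(\text{(11) holds and }\|\eta_{k-1}\|>k^3\sqrt{\ell_{k-1}}\big)\le ck^{-3}.$$
Outside this event, (11) and (9) imply $\|\Theta_{k-1}-\Theta\|\le k^5\ell_{k-1}^{-1/2}\le\ell_k^{-1/4}$. So epoch $k$ is faulty with probability at most $ck^{-3}$.

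*Step 2: Accurate models select nearly optimal designs.* Suppose that (11) holds and epoch $k$ is not faulty. By (17), each fixed strictly feasible design is eligible for large $k$, and its criterion converges to the true one. Hence $\mathcal G_k$ occurs.

For every eligible design, replacing $\Theta_{k-1}$ by $\Theta$ changes its value and its criterion by a negligible amount. This follows from (17) and $M_\psi\ge I/k$. Lemma 3(ii) now gives all assertions of (i) except the last.

*Step 3: Good epochs realize their designs.* We claim that in a good epoch
$$\mathbb E\Big[\Big\|\frac1{\ell_k}\int_{T_k}^{T_{k+1}}g(z)\,dt-(M_k,J_k)\Big\|\ \Big|\ \mathcal F_{T_k}\Big]\le\nu_k.\tag{18}$$
Condition on $\mathcal F_{T_k}$. By (13), $\|z(t)\|_{L^p}\le ck^2$ throughout the epoch. Let $v$ be the applied probing signal and $v^\circ=\psi_k(w,w'')$. In an untrusted epoch $v=v^\circ$. In a trusted one, (10) gives
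$$dw^{\Theta_{k-1}}-dw=\sigma^TS^{-1}(\Theta-\Theta_{k-1})z\,dt.$$
The period and the Lipschitz constant are at most $k$, so $\|v(t)-v^\circ(t)\|_{L^2}\le ck^4\ell_k^{-1/4}$.

Divide the epoch into blocks of $\lceil\sqrt{\ell_k}\rceil$ periods. On each block, let $z^\circ$ solve (1) from the zero state with input $-L_kx^\circ+v^\circ$. By (13),
$$\frac1{\ell_k}\int_{T_k}^{T_{k+1}}\mathbb E\|z-z^\circ\|^2dt\le ck^8\ell_k^{-1/2}.$$
By (16), replacing $z$ with $z^\circ$ in (18) causes a negligible error. The last, incomplete block is also negligible.

The averages of $g(z^\circ)$ over the complete blocks are independent and identically distributed, with $L^{p/2}$ norm at most $ck^2$. Comparison with the steady state, through (13) and (16), shows that their mean is within $\nu_k$ of $(M_k,J_k)$. Their number is $n_k\ge\sqrt{\ell_k}/(3k)$.

For independent centered real variables and $1\le s\le2$, the von Bahr–Esseen inequality [18] states that $\mathbb E|\sum\xi_i|^s\le2\sum\mathbb E|\xi_i|^s$. With $s=p/2$, it bounds the mean deviation of the block average by $ck^2n_k^{2/p-1}$, which is negligible. This proves (18) and completes (i).

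*Step 4: Good epochs persist.* In a good epoch, $I/(2k)\le M_k\le ck^2I$. Apply Markov's inequality to (18) and to (13) with $\gamma=2$, and use (14) with $\gamma=p$. Outside an event of conditional probability $ck^{-2}$, the first two bounds of (ii) hold, with a larger $\nu_k$, and $\|x(T_{k+1})\|\le(k+1)^2$. Then (11) holds at $k+1$.

By Steps 1–2 and the Borel–Cantelli lemma, almost surely every sufficiently late good epoch satisfies all three bounds of (ii) and is followed by $\mathcal G_{k+1}$. It remains to show that good epochs occur infinitely often.

*Step 5: Good epochs occur.* Take one of the infinitely many $i$ with $L^{(i)}\in\mathcal B_K$, and put $k_0=2^i$ and $k_1=2k_0-1$. On $[1,T_{k_0})$ we have $\|u\|\le ck_0(1+\|x\|)$. Gronwall's inequality gives $\mathbb E\|x(T_{k_0})\|^2\le\exp(ck_0^2T_{k_0})$.

Every nonfaulty epoch in $[k_0,k_1]$ uses a gain in $\mathcal B_K$, whether it is trusted or not. Let
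$$a_k=\mathbb E\big[\|x(T_k)\|^2;\ \text{no epoch in }[k_0,k)\text{ is faulty}\big].$$
By (13), $a_{k+1}\le ce^{-\lambda\ell_k}a_k+ck^2$. Since
$$\ell_{k_1-1}=e^{\sqrt{2k_0-2}},\qquad k_0^2T_{k_0}\le k_0^3e^{\sqrt{k_0}}=o(\ell_{k_1-1}),$$
we get $a_{k_1}\le ck_1^2$. By Step 1 and Markov's inequality, epoch $k_1$ is good with probability at least $1-ck_0^{-2}$. Hence good epochs occur infinitely often, almost surely. ∎

## Appendix D: Proof of Theorem 2

The argument follows the Bayesian approach to almost-everywhere efficiency bounds, which goes back to Le Cam; see [19, Ch. 8]. Restrict $T$ to the integers, which can only decrease (6). Write $V(T)=\int_0^T\mathcal I(z)\,dt$.

*Step 1: The budget limits the information.* Suppose that (5) holds at $\Theta$. Let $\tau_T$ be the minimum of $T$ and the first time at which
$$\int_0^tr(z)\,ds\ge(J^*+\rho+\delta_T)T\quad\text{or}\quad\|x(t)\|^2\ge\delta_TT.$$
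If $\delta_T\to0$ slowly enough, then $\mathbb P(\tau_T=T)\to1$. Since $Q,R>0$, Lemma 3(i) applies, and the limit points have cost at most $J^*+\rho$.

The map $M\mapsto\operatorname{tr}(H(M+\epsilon I)^{-1})$ is bounded and convex for $M\ge0$. Replace $T$ by $\tau_T$ in the integral defining $V(T)$, and apply Jensen's inequality and Lemma 3(iii). This gives
$$f_\epsilon(\Theta):=\liminf_T\mathbb E_\Theta\operatorname{tr}\big(H(V(T)/T+\epsilon I)^{-1}\big)\ge(1-\epsilon/\epsilon_0(\Theta))\,\Gamma_\Theta(\rho).\tag{19}$$

*Step 2: The posterior is Gaussian.* Under every parameter, $V(T)$ is almost surely finite. By Girsanov's theorem [20, Ch. 7], the laws of the data up to time $T$ are therefore equivalent. Their density with respect to $\Theta=0$ is
$$\exp\Big(\theta^T\int_0^Tz\otimes(S^{-1}dx)-\tfrac12\theta^TV(T)\theta\Big).$$
Give $\theta$ the standard Gaussian prior $\pi$. Add to the data the process $\sqrt\epsilon\,\theta t+\beta(t)$, where $\beta$ is an independent Brownian motion. The posterior is then exactly Gaussian. If $\mu_T$ is its mean, then
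$$\sqrt T(\theta-\mu_T)=\Sigma_T^{1/2}\xi_T,\qquad \Sigma_T=T\big(I+\epsilon TI+V(T)\big)^{-1},$$
where $\xi_T$ is standard Gaussian and independent of the data. For large $T$,
$$(V(T)/T+2\epsilon I)^{-1}\le\Sigma_T\le I/\epsilon.$$

*Step 3: The information limits the risk.* Let $\mathcal E\subset\mathcal O$ be a compact set on which the budget is respected. We have $\theta-\mu_T=O_{\mathbb P}(T^{-1/2})$. By (4) and smoothness, on $\{\theta\in\mathcal E\}$,
$$\min\{a,T(J(\hat K_T)-J^*)\}=\min\big\{a,\|\sqrt T\,h_{\mu_T}(\hat K_T)-\Lambda_{\mu_T}\Sigma_T^{1/2}\xi_T\|^2\big\}+o_{\mathbb P}(1).$$
Here $h_{\mu_T}$ and $\Lambda_{\mu_T}$ are set to zero if $\mu_T\notin\mathcal O$.

The added process determines $\theta$ in the limit. By martingale convergence, the posterior probability of $\mathcal E$ tends to $\mathbf 1_{\mathcal E}(\theta)$ in $L^1$. In expectations of bounded variables, we may thus replace the indicator by this function of the data, and back, at a cost of $o(1)$.

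Anderson's lemma [19, Lemma 8.5] gives $\mathbb E\min\{a,\|b-Z\|^2\}\ge\mathbb E\min\{a,\|Z\|^2\}$ for a centered Gaussian $Z$ and a fixed $b$. Apply it conditionally on the data, restore the indicator, and use $\min\{a,y\}\ge y-y^2/a$. We obtain
$$\mathbb E\big[\mathbf 1_{\mathcal E}\min\{a,T(J(\hat K_T)-J^*)\}\big]\ge\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{tr}(H_\theta\Sigma_T)\big]-\frac{c_{\mathcal E}}{a\epsilon^2}-o(1).$$
Apply the reverse Fatou lemma on the left and Fatou's lemma on the right, and let $a\to\infty$. This gives $\int_{\mathcal E}\mathcal R\,d\pi\ge\int_{\mathcal E}f_{2\epsilon}\,d\pi$. Letting $\epsilon\to0$ in (19) yields
$$\int_{\mathcal E}\mathcal R_\Theta\,d\pi\ge\int_{\mathcal E}\Gamma_\Theta(\rho)\,d\pi.\tag{20}$$

By Lemma 3(ii) and (17), $\Gamma_\Theta(\rho)$ is finite and upper semicontinuous in $\Theta$, hence bounded on $\mathcal E$. The set where the budget is respected and $\mathcal R_\Theta<\Gamma_\Theta(\rho)$ is Borel. If it had positive measure, a compact subset of positive measure would contradict (20). ∎

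## Appendix E: Proof of Theorem 3

Take a stationary solution allowed in (7), with information matrix $M$.

*The floor.* Let $W=[\operatorname{vec}W_1,\dots,\operatorname{vec}W_q]$. The matrix $W^T\mathcal I(z)W$ is a principal block of the projection $\sigma^TS^{-1}\sigma$. Hence $W^TMW\le I$, or equivalently $WW^T\le M^{-1}$. Therefore $\operatorname{tr}(HM^{-1})\ge\sum_j\|\Lambda\operatorname{vec}W_j\|^2$.

*The budget bound.* We use the perturbations $\Delta=Y[K^*,I]$, $Y\in\mathbb R^{n\times m}$, which also underlie the regret lower bound in [21]. Write $\operatorname{vec}\Delta=\Pi\operatorname{vec}Y$. These perturbations leave $A-BK^*$ unchanged. Differentiating the equations of Fact 1 gives $\delta P^*=0$ and $\delta K^*=R^{*-1}Y^TP^*$.

Let $v=u+K^*x$ and $U=\mathbb Evv^T$. Since $\Delta z=Yv$ and $S\ge CC^T$,
$$\Pi^TH\Pi=R^{*-1}\otimes P^*X^*P^*,\qquad 0<\Pi^TM\Pi\le U\otimes(CC^T)^{-1}.$$
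Also $M^{-1}\ge\Pi(\Pi^TM\Pi)^{-1}\Pi^T$. By the Cauchy–Schwarz inequality and (2),
$$\operatorname{tr}(HM^{-1})\ge\kappa\operatorname{tr}(R^{*-1}U^{-1})\ge\frac{m^2\kappa}{\operatorname{tr}(R^*U)}\ge\frac{m^2\kappa}\rho.$$

*The limit.* Let $z^*$ be the optimal stationary solution on the whole time axis. Let $\chi$ be a bounded function with $\mathbb E\chi(x^*)^2=1$, and let $\xi$ be independent and uniform on $\{-1,1\}^m$. Drive (1) by the same noise as $z^*$, with
$$u=-K^*x+v,\qquad v(t)=\sqrt{\rho/m}\;\chi(x^*(t))\,R^{*-1/2}\xi.$$
By (13), starting in the remote past gives a stationary solution with $\mathbb E\|z-z^*\|^2=O(\rho)$. By (2), its cost is $J^*+\rho$.

Use the coordinates $\Delta=[Y_1,0]+\rho^{-1/2}Y_2[K^*,I]$, so that $\Delta z=Y_1x+Y_2v/\sqrt\rho$. As $\rho\to0$, the quadratic forms $M$ and $\rho H$ converge in these coordinates to
$$\mathbb E[x^*x^{*T}\otimes S(z^*)^{-1}]\oplus\big(m^{-1}R^{*-1}\otimes S_\chi\big)\qquad\text{and}\qquad 0\oplus\big(R^{*-1}\otimes P^*X^*P^*\big),$$
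where $S_\chi=\mathbb E[\chi(x^*)^2S(z^*)^{-1}]$. The off-diagonal blocks of the first limit vanish because $\xi$ is centered and independent of $z^*$. Its diagonal blocks are positive definite. Consequently,
$$\limsup_{\rho\downarrow0}\rho\,\Gamma_\Theta(\rho)\le m^2\operatorname{tr}(P^*X^*P^*S_\chi^{-1}).$$
By Assumption 1, the law of $x^*$ has full support. We may thus take $\chi$ to be a normalized indicator of a small ball about zero. As the ball shrinks, $S_\chi\to(CC^T)^{-1}$, and the right-hand side tends to $m^2\kappa$. ∎
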